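# Splitting the Check: The Limits of Default Coalitions in Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify that a clustering is proportional, one must rule out complaints from exponentially many coalitions of datapoints. He, Vollen and Elkind (2026) proposed inspecting only a short list of *default coalitions*. They showed that passing these checks with distance factor $\gamma$ implies the axiom mPJR+ with factor $\gamma+2$. We determine how far this loss can be reduced.

In arbitrary metrics, and already in $\ell_1$, it cannot be reduced. Any list of coalitions that is fixed before the $k$ centers are selected and guarantees a smaller factor must have size exponential in $k$. The same holds for any system of linear inequalities in the selection variables. In Euclidean space of unrestricted dimension, the limit is $\psi(\gamma)=\sqrt{1+(1+\gamma)^2}$, which is $\sqrt5$ for $\gamma=1$. Every larger factor is attained by a polynomial list of coalitions, whereas $\psi(\gamma)$ itself requires exponentially many inequalities. These bounds are unconditional.

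The same two constants are the thresholds for *all* polynomial-time algorithms that audit a given representation level. This assumes P $\ne$ NP and, in the Euclidean case, the Small-Set Expansion Hypothesis. Under these two assumptions, the best factor for auditing Proportionally Representative Fairness in Euclidean space lies between $\sqrt5$ and $1+\sqrt2$.

## 1 Introduction

Centroid clustering summarizes $n$ datapoints by $k$ centers chosen from $m$ candidates. When the datapoints stand for people, it is natural to ask that any $\ell n/k$ of them who are close together have $\ell$ centers nearby. Proportionally Representative Fairness (PRF), also called mPJR, makes this requirement precise [Aziz et al., 2024; Kellerhals and Peters, 2024]. Common clustering methods do not guarantee it, so their output has to be audited.

He, Vollen and Elkind [2026] studied the complexity of this task. They proved that verifying mPJR is coNP-complete, and introduced a stronger axiom, mPJR+, that can be verified in polynomial time. Verifying mPJR+ at one given representation level $\ell$ is again coNP-complete.

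Their main proposal is to check just one *default coalition* for each candidate and level: the datapoints in the smallest sufficiently populated ball around that candidate. This has two attractive features. The list does not depend on the selected centers, so it can be published in advance or imposed as constraints in an integer program. The guarantee also holds level by level, which gets around the fixed-$\ell$ hardness. The price is a loss in distance: checks with factor $\gamma$ certify only $(\gamma+2)$-mPJR+.

We ask whether a better list, or a different algorithm, could keep either feature at a lower price. The question matters most in Euclidean space, where clustering is usually done and where an argument based on the triangle inequality alone may be wasteful.

### 1.1 Our Contributions

A $(\gamma,\beta)$-audit must accept if an axiom holds with factor $\gamma$ and reject if it fails with factor $\beta$. Throughout, let
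$$\psi(\gamma):=\sqrt{1+(1+\gamma)^2}.$$

We first consider arbitrary algorithms (Section 3). In Euclidean space, a polynomial-time audit with $\beta<\psi(\gamma)$, for either fixed-$\ell$ mPJR+ or mPJR, would estimate the minimum cut with a prescribed side size to within a constant factor. No such audit exists under the Small-Set Expansion Hypothesis (SSEH), unless P = NP. For $\gamma=1$, the assumption P $\ne$ NP alone excludes $\beta<\sqrt3$. In arbitrary metrics, it excludes $\beta<\gamma+2$ for fixed-$\ell$ mPJR+.

Next, we prove unconditional lower bounds for audits of all levels of mPJR+ by linear inequalities that are fixed in advance (Section 4). These include every possible choice of default coalitions. Some instances require $\binom{(m-1)/2}{k/2}$ inequalities, both for $\beta<\gamma+2$ in $\ell_1$ and for $\beta\le\psi(\gamma)$ in Euclidean space.

Finally, we match the Euclidean lower bounds for mPJR+ (Section 5). Removing fewer than $t$ balls from the ball around a candidate yields *punctured coalitions*. In any dimension, they achieve $\beta=\psi(\gamma)+3/t$ with $2nm^t$ tests, or in time $O(mnk^t\log(nk))$. For mPJR we obtain an upper bound that is close to our lower bound but does not meet it.

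The table gives the results for $\gamma=1$. Its hardness entries assume P $\ne$ NP, and the two upper bounds of 3 are due to He et al.

| | Arbitrary metrics | Euclidean space, any dimension |
|---|---|---|
| Polynomially many fixed inequalities for mPJR+ | if and only if $\beta\ge3$ | if and only if $\beta>\sqrt5$ |
| Polynomial-time audit of fixed-$\ell$ mPJR+ | if and only if $\beta\ge3$ | yes above $\sqrt5$; no below $\sqrt5$ (SSEH) |
| Polynomial-time audit of mPJR | not studied here | yes above $1+\sqrt2$; no below $\sqrt5$ (SSEH) |

### 1.2 Related Work

**Proportionality in clustering.** Chen et al. [2019] introduced proportional fairness for clustering, and Micha and Shah [2020] showed that its existence guarantees improve in Euclidean space. Aziz et al. [2024] and Kellerhals and Peters [2024] developed axioms that entitle large groups to several centers. Our factors measure how accurately a given selection can be audited, a separate question from how fair a selection can be.

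**Verification.** In approval voting, PJR is coNP-complete to verify [Aziz et al., 2018], while PJR+ can be verified by submodular minimization [Brill and Peters, 2023]. Springham [2026] replaced submodular minimization by minimum cuts. Applied at each radius, his method verifies mPJR+ exactly. It does not isolate a level, and the coalitions it examines depend on the selection. The closest work to ours is that of He et al. [2026], whose hardness results concern exact verification in shortest-path metrics. We know of no earlier lower bound on the distance factor of these audits, and of no earlier Euclidean improvement on $\gamma+2$ for fixed lists or fixed levels.

**Techniques.** Section 4 uses the midpoint argument for integer formulations due to Jeroslow [1975] and Kaibel and Weltge [2015]. The progress argument in Section 5 follows the analysis of core-sets for enclosing balls [Bădoiu et al., 2002; Bădoiu and Clarkson, 2003]. Theorem 16 uses Maurey's sampling argument [Pisier, 1981]. Replacing edges by chains of points, as in Section 3, is a familiar device in geometric hardness proofs [Feder and Greene, 1988].

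## 2 Preliminaries

An instance $(N,M,k)$ in a metric space with distance $d$ consists of a multiset $N$ of $n$ *agents*, a set $M$ of $m$ *candidates*, and an integer $k\in[m]$. A *selection* is a set $X\subseteq M$ of size $k$, and the *quota* is $q=n/k$. We write $B(x,r)$ for the closed ball. For nonempty $S\subseteq N$ and $T\subseteq M$, let
$$A_r(S):=\{c\in M: d(i,c)\le r\text{ for some }i\in S\},\qquad r(T,S):=\max_{c\in T,\,i\in S}d(i,c),$$
and let $r(c,S):=r(\{c\},S)$.

**Definition 1 (Axioms).** Let $\gamma\ge1$. A selection $X$ satisfies

- *fixed-$\ell$ $\gamma$-mPJR+* if $|X\cap A_{\gamma r(c,S)}(S)|\ge\ell$ for all $c\in M\setminus X$ and all $S\subseteq N$ with $|S|\ge\ell q$;
- *$\gamma$-mPJR+* if the previous condition holds for all $\ell\in[k]$;
- *$\gamma$-mPJR* if $|X\cap A_{\gamma r(T,S)}(S)|\ge\ell$ for all $\ell\in[k]$, all $T\subseteq M$ with $|T|=\ell$, and all $S\subseteq N$ with $|S|\ge\ell q$.

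For $\gamma=1$, the last axiom is PRF.

**Definition 2 (Audit).** Let $1\le\gamma\le\beta$. A *$(\gamma,\beta)$-audit* for one of these axioms is an algorithm that receives an instance and a selection $X$, together with $\ell$ in the fixed-$\ell$ case. It must accept if $X$ satisfies the axiom with factor $\gamma$, and reject if $X$ violates it with factor $\beta$.

In computational statements, $\gamma$ and $\beta$ are rational constants. Euclidean inputs have rational coordinates, and their dimension is part of the input. Explicit running times count a distance evaluation as one step.

**Definition 3 (System).** A *$(\gamma,\beta)$-system* for an instance is a set of linear inequalities in variables $(\xi_c)_{c\in M}$ with two properties. If a selection $X$ satisfies $\gamma$-mPJR+, then its indicator vector $\mathbf 1_X$ satisfies all the inequalities. If $X$ violates $\beta$-mPJR+, then $\mathbf 1_X$ fails at least one.

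The coefficients may depend on the instance in any way. Checking a coalition $P$ against a candidate $c$ amounts to a single inequality, the *coalition test*
$$\ell\,\xi_c+\sum_{x\in A_{\gamma r(c,P)}(P)}\xi_x\ \ge\ \ell,\qquad\text{where }\ell=\lfloor |P|/q\rfloor\ge1. \tag{1}$$
Every $\gamma$-mPJR+ selection passes every coalition test.

The default coalition $P$ of a pair $(c,\ell)$ consists of the agents in the smallest ball around $c$ that holds at least $\ell q$ agents. If $|S|\ge\ell q$, then $r(c,P)\le r(c,S)$. The triangle inequality therefore gives $A_{\gamma r(c,P)}(P)\subseteq A_{(\gamma+2)r(c,S)}(S)$. This is the argument of He et al. [2026, Section 4]. It yields a $(\gamma,\gamma+2)$-system of size at most $mk$, and a polynomial-time $(\gamma,\gamma+2)$-audit for fixed-$\ell$ mPJR+.

Our constructions place several candidates at one location. The following lemma, proved in Appendix A, shows that this is harmless.

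**Lemma 4 (Separating candidates).** Consider an instance in $\ell_1$ or in Euclidean space in which candidates may coincide. Move each candidate by $\eta>0$ along a new coordinate axis of its own. Every axiom of Definition 1 that a selection satisfied remains satisfied. Every violation persists when $\eta$ is small enough.

## 3 The Intractability of Tighter Audits

We first observe that $\gamma+2$ is optimal for fixed-$\ell$ audits in arbitrary metrics (Section 3.1). We then give the Euclidean reduction (Section 3.2) and derive its consequences (Section 3.3).

### 3.1 Arbitrary Metrics

**Proposition 5.** Unless P = NP, fixed-$\ell$ mPJR+ has no polynomial-time $(\gamma,\beta)$-audit with $\beta<\gamma+2$.

The proof, in Appendix B, changes the edge lengths in the approval-to-metric embedding of He et al. It relies on each agent being at distance $\gamma$ from an arbitrary set of centers and at distance $\gamma+2$ from the others. Euclidean space does not allow this, so a different construction is needed there.

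### 3.2 From Graph Cuts to Euclidean Audits

For a loopless multigraph $G=(V,E)$ and $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$. Let $\operatorname{cut}_a(G):=\min_{|U|=a}|\partial U|$. For an integer $C\ge1$, the problem Gap-Cut$_C$ has input $(G,a,b)$. It asks us to distinguish *yes-instances*, with $\operatorname{cut}_a(G)\le b$, from *no-instances*, with $\operatorname{cut}_a(G)>Cb$. We may assume $3\le a\le|V|$, $0\le b\le|E|$ and $E\neq\varnothing$, since the other cases are easy.

Define
$$\theta:=\frac{\pi}{2(C+1)},\qquad R_C:=\cos\theta+\sqrt{\gamma^2-\sin^2\theta},\qquad \psi_C(\gamma):=\sqrt{1+R_C^2}.$$
Then $\sqrt2\le R_C<1+\gamma$ and $\psi_C(\gamma)=\psi(\gamma)-O(1/C^2)$. Also, $\psi_1(1)=\sqrt3$.

**Theorem 6.** Fix $C\ge1$ and $\gamma\le\beta<\psi_C(\gamma)$. From an input of Gap-Cut$_C$ one can construct, in polynomial time, a Euclidean instance, a selection $X$ and a level $\ell$ such that:

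1. for a yes-instance, $X$ violates both fixed-$\ell$ $\beta$-mPJR+ and $\beta$-mPJR;
2. for a no-instance, $X$ satisfies both fixed-$\ell$ $\gamma$-mPJR+ and $\gamma$-mPJR.

The idea is to draw $G$ on the unit sphere, with vertices at basis vectors and edges along quarter circles. Agents sit on the drawing, and selected centers sit on an enlarged copy of it. Deleting the edges of a cut leaves two orthogonal pieces, so the agents on one piece are far from the centers over the other. Conversely, a large coalition that reaches few centers must break off along few edges, and thus reveals a small cut.

We begin with the combinatorial part. Let $H$ be obtained from $G$ by subdividing each edge with $C$ *inner nodes*. Set $W:=5C|E|$. Give each inner node weight $2$, and give each $v\in V$ weight $w(v):=W-C\deg(v)\ge4C|E|$. The total weight is $w(H)=W|V|$. Put
$$s:=Wa-Cb,\qquad y:=Wa+Cb.$$
For a set $F$ of nodes, let $\Gamma(F)$ consist of $F$ and its neighbors in $H$.

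**Lemma 7.** If $w(F)\ge s$, then $|F\cap V|\ge a$. If in addition $(G,a,b)$ is a no-instance, then $w(\Gamma(F))\ge y+1$.

*Proof.* Let $U=F\cap V$. The inner nodes have total weight $2C|E|$, and $\sum_vC\deg(v)=2C|E|$. Hence
$$\bigl|\,w(F)-W|U|\,\bigr|\le2C|E|. \tag{2}$$
It follows that $W|U|\ge Wa-3C|E|>W(a-1)$, so $|U|\ge a$.

Suppose now that $w(\Gamma(F))\le y$. Then (2) gives $W|U|\le Wa+3C|E|<W(a+1)$, so $|U|=a$. The set $\Gamma(F)\setminus F$ has weight at most $y-s=2Cb<4C|E|$, and therefore contains no vertex of $V$.

Take an edge of $\partial U$ and walk along its path in $H$, starting from the end in $U$. The first node outside $F$ belongs to $\Gamma(F)\setminus F$, so it is an inner node of this edge. Summing over $\partial U$ gives $2|\partial U|\le2Cb$. Thus $(G,a,b)$ is not a no-instance. ∎

*Proof of Theorem 6.* Choose a rational $R\in(1,R_C)$ such that $\Lambda:=\sqrt{1+R^2}>\beta$. The roots of $x^2-2x\cos\theta+1=\gamma^2$ are $R_C$ and a nonpositive number. Hence $R^2-2R\cos\theta+1<\gamma^2$. In other words, unit vectors $p,p'$ at angle $\theta$ satisfy $\|p-Rp'\|<\gamma$. We also have $R-1<\gamma$.

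Rational points are dense on the unit circle. We can therefore fix rational unit vectors $p_0=(1,0),p_1,\dots,p_{C+1}=(0,1)$ with nonnegative coordinates such that $\|p_j-Rp_{j'}\|\le\gamma$ whenever $|j-j'|\le1$.

**The instance.** Take an orthonormal basis consisting of $e_0$ and $(e_v)_{v\in V}$. Place each $v\in V$ at $e_v$. Place the inner nodes of each edge $vv'$, in order, at the copies of $p_1,\dots,p_C$ in the plane with basis $(e_v,e_{v'})$. We use the same symbol for a node and its position. Set
$$\mu:=y+1,\qquad \ell:=\mu s,\qquad n:=k:=\mu\, w(H),$$
so that $q=1$ and $\ell\in[k]$. Each node $u$ *hosts* $\mu w(u)$ agents, located at $u$. The candidates are:

- $\ell$ candidates at the origin, of which $\ell-\mu$ are selected;
- for each node $u$, $w(u)$ candidates at $Ru$, all selected;
- $f:=k-(\ell-\mu)-w(H)$ candidates at $Re_0$, all selected.

Since $\mu\ge s$ and $1\le s\le w(H)$, we have
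$$f=\mu\,(w(H)-s+1)-w(H)\ge(s-1)(w(H)-s)\ge0.$$
So $X$ is a selection of size $k$, and the instance has polynomial size. Because all coordinates are nonnegative, the following hold.

- (a) Every agent is at distance $1$ from the origin.
- (b) Every agent is within distance $\Lambda$ of every candidate. Equality holds if the candidate is not at the origin and the two vectors have disjoint supports.
- (c) If $u'\in\Gamma(\{u\})$, then $\|u-Ru'\|\le\gamma$.

**Yes-instances.** Let $|U|=a$ and $|\partial U|\le b$. Let $F$ consist of $U$ and the inner nodes of the edges with both ends in $U$. Let $F^+$ consist of $F$ and the inner nodes of the edges in $\partial U$. Then
$$w(F)=Wa-C|\partial U|\ge s,\qquad w(F^+)=Wa+C|\partial U|\le y.$$
Let $S$ be the set of agents hosted by $F$. Then $|S|\ge\mu s=\ell q$, and these agents are supported on the coordinates in $U$. The vector $e_0$ and the nodes outside $F^+$ vanish on those coordinates. By (b),
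$$|X\cap A_\beta(S)|\le(\ell-\mu)+y=\ell-1.$$
All $\ell$ candidates at the origin are at distance $1$ from every member of $S$, and some of them are unselected. Both axioms are therefore violated with factor $\beta$.

**No-instances.** Let $S$ be a nonempty coalition, and let $F$ be the set of nodes hosting its members. Then $|S|\le\mu w(F)$. By (a), (c) and Lemma 7,
$$|X\cap A_\gamma(S)|\ \ge\ \begin{cases}\ell-\mu&\text{always},\\ (\ell-\mu)+(y+1)=\ell&\text{if }w(F)\ge s.\end{cases} \tag{3}$$
Every unselected candidate $c$ is at the origin, so $r(c,S)=1$. Moreover, $|S|\ge\ell$ forces $w(F)\ge s$. Thus (3) gives fixed-$\ell$ $\gamma$-mPJR+.

For $\gamma$-mPJR, let $T\subseteq M$ have size $\ell'\in[k]$, let $|S|\ge\ell'$, and put $r=r(T,S)$. If $T\subseteq X$, then $T$ itself supplies $\ell'$ centers. If $r\ge\Lambda$, then all $k$ centers count, by (b). We may therefore assume that $T$ contains an unselected candidate and that $1\le r<\Lambda$. There are two cases.

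- If $w(F)\le s-1$, then $\ell'\le\mu(s-1)=\ell-\mu$, and (3) suffices.
- If $w(F)\ge s$, then $F$ contains at least three vertices of $V$, by Lemma 7. A candidate away from the origin has at most two nonzero coordinates, so it is at distance $\Lambda$ from some member of $S$. Hence all of $T$ lies at the origin, $\ell'\le\ell$, and (3) suffices again.

Finally, apply Lemma 4 with a rational constant $\eta$ satisfying $\Lambda^2+\eta^2>\beta^2(1+\eta^2)$. This choice preserves the violations in the yes-case. ∎

### 3.3 Consequences

The Small-Set Expansion Hypothesis [Raghavendra and Steurer, 2010] asserts that for every $\zeta>0$ there is a $\delta>0$ for which the following problem is NP-hard. Given a regular graph, of degree $\Delta$ say, distinguish the case that some set $U$ of $\delta|V|$ vertices has $|\partial U|\le\zeta\Delta|U|$ from the case that every such set has $|\partial U|\ge(1-\zeta)\Delta|U|$.

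**Corollary 8.** Assume P $\ne$ NP. On Euclidean instances, neither fixed-$\ell$ mPJR+ nor mPJR has a polynomial-time $(\gamma,\beta)$-audit with $\beta<\psi_1(\gamma)$. Under SSEH, the same holds for every $\beta<\psi(\gamma)$.

*Proof.* Gap-Cut$_1$ contains Minimum Bisection, which is NP-hard [Garey et al., 1976]. Theorem 6 then gives the first claim. For the second, choose $C$ with $\beta<\psi_C(\gamma)$, and then $\zeta<1/(C+1)$. With $a=\delta|V|$ and $b=\lfloor\zeta\Delta a\rfloor$, the two cases of SSEH are yes-instances and no-instances of Gap-Cut$_C$, respectively. ∎

**Remark 1.** A polynomial-time audit with $\beta<\psi(\gamma)$ would also estimate the value of Uniform Sparsest Cut within a constant factor (Appendix C). A recent preprint reports that this problem is NP-hard to approximate within every constant [OpenAI, 2026]. Such hardness for estimating the value would remove SSEH from Corollary 8. We have not verified that preprint, and none of our theorems relies on it.

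## 4 The Limits of Any Choice of Default Coalitions

When all levels are audited together, mPJR+ can be verified in polynomial time, so Section 3 does not apply. We now show that systems fixed in advance nevertheless stop at the same two constants.

**Theorem 9.** Let $\gamma\ge1$, let $k\ge2$ be even, and let $D>k/2$ be an integer. Put $m=2D+1$ and $n=k(D-k/2)$. In each of the following settings, there is an instance with these parameters for which every $(\gamma,\beta)$-system has at least $\binom{D}{k/2}$ inequalities:

1. in $\ell_1$, for any given $\beta<\gamma+2$;
2. in Euclidean space, for $\beta=\psi(\gamma)+1/m$, and hence for every smaller $\beta$.

We construct many unfair selections, any two of which can exchange centers so that both become fair. No valid inequality can then exclude two of them.

**Lemma 10 (Exchange).** Let $u_1,\dots,u_D$ be unit vectors in $\ell_1$ or in Euclidean space, with $\|u_i-(1+\gamma)u_j\|>\beta$ for all $i\ne j$. Suppose that some point $o$ satisfies $\|o-(1+\gamma)u_j\|=\|o\|$ for all $j$. Let $1\le q\le s<D$ be integers, put $k=2(D-s)$, and suppose that $kq\ge D$.

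Let $\mathcal S$ be a family of $s$-element subsets of $[D]$, any two of which share fewer than $q$ elements. Then there is an instance with $kq$ agents and $2D+1$ candidates for which every $(\gamma,\beta)$-system has at least $|\mathcal S|$ inequalities.

*Proof.* Place agent $j$ at $u_j$ for each $j\in[D]$, and place the remaining $kq-D$ agents at $o$. The quota is $q$. Place one candidate at the origin, and two candidates $x_j^0,x_j^1$ at each point $(1+\gamma)u_j$. By Lemma 4, it suffices to analyze this instance. For $S,S'\in\mathcal S$, define the selection
$$X(S,S'):=\{x_j^0:j\notin S\}\cup\{x_j^1:j\notin S'\}.$$

*The selection $X(S,S)$ violates $\beta$-mPJR+.* The $s\ge q$ agents in $S$ are at distance $1$ from the unselected candidate at the origin. Every selected center is farther than $\beta$ from all of them.

*If $S\ne S'$, then $X(S,S')$ satisfies $\gamma$-mPJR+.* Let $c$ be unselected and let $|P|\ge\ell q$. If $P$ contains an agent at $o$, then $r(c,P)\ge\|o\|$, and all $k$ centers are at distance $\|o\|$ from that agent.

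Otherwise $P\subseteq[D]$. Since $c$ has norm $0$ or $1+\gamma$, we have $r(c,P)\ge1$. At least $\ell q-(q-1)\ge\ell$ members $j$ of $P$ lie outside $S\cap S'$. Each of them has a selected center of its own, $x_j^0$ or $x_j^1$, at distance $\gamma$.

*Counting.* For $S\neq S'$ we have
$$\mathbf 1_{X(S,S)}+\mathbf 1_{X(S',S')}=\mathbf 1_{X(S,S')}+\mathbf 1_{X(S',S)}.$$
Every inequality of the system holds for both vectors on the right, so it cannot fail for both vectors on the left. Each of the $|\mathcal S|$ selections $X(S,S)$ fails some inequality, and these inequalities must be distinct. ∎

*Proof of Theorem 9.* Let $s=q=D-k/2$, and let $\mathcal S$ consist of all $s$-element subsets of $[D]$. Then $|\mathcal S|=\binom D{k/2}$ and $kq=2s(D-s)\ge2(D-1)\ge D$. It remains to supply the vectors for Lemma 10.

In $\ell_1$, take $u_j=e_j$ and $o=\frac{1+\gamma}2\sum_je_j$. Then $\|u_i-(1+\gamma)u_j\|_1=\gamma+2$ for $i\ne j$, and $o$ has the required property.

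In Euclidean space, let $u_1,\dots,u_{D+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^D$. Their pairwise inner products equal $-1/D$. Take $o=-\frac{D(1+\gamma)}2u_{D+1}$. For $j\le D$ we get $\langle o,u_j\rangle=\frac{1+\gamma}2$, and hence $\|o-(1+\gamma)u_j\|=\|o\|$. For $i\ne j$,
$$\|u_i-(1+\gamma)u_j\|^2=\psi(\gamma)^2+\frac{2(1+\gamma)}D\ge\psi(\gamma)^2+\frac{\gamma+3}D>\Bigl(\psi(\gamma)+\frac1m\Bigr)^2.$$
The last step uses $\psi(\gamma)<\gamma+2$ and $m>2D$. ∎

The unfair selections in this proof already fail at level $\ell=1$, and they also violate $\beta$-mPJR. The bound therefore applies even to systems that need only certify one nearby center for each cohesive group.

**Remark 2.** Relaxing the quota by a constant factor does not help. Fix an integer $\lambda\ge1$, and let $s=\lambda q$ and $L=4^\lambda$. A word in $[L]^s$ agrees in $q$ or more positions with at most $2^sL^{s-q}$ words. A greedy choice thus gives at least $L^q/2^s=2^s$ words, any two of which agree in fewer than $q$ positions. View these words as $s$-element subsets of $[s]\times[L]$, and use the proof of Lemma 10 with $D=Ls$ and $k=2(L-1)s$. It shows that $2^{\Omega_\lambda(k)}$ inequalities are needed even to reject only those selections that leave $\lambda q$ cohesive agents without a center within factor $\beta$.

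## 5 Efficient Verification via Punctured Coalitions

We now show that $\psi(\gamma)$ can be approached in Euclidean space. Section 5.1 introduces the coalitions, Section 5.2 gives the audit, and Section 5.3 treats mPJR.

New coalitions are needed, because default coalitions lose $\gamma+2$ even on a line. Let $k=2$, and put agents at $-1$ and $1$. Put an unselected candidate at $0$, and selected centers at $1+\gamma$ and $1+\gamma-\eta$ for a small $\eta>0$. The only default coalition around $0$ contains both agents, and it passes its test. Yet the agent at $-1$ deserves a center and has none closer than $\gamma+2-\eta$.

### 5.1 Punctured Coalitions

In this example, deleting the agents near either center exposes the violation. We will see that in every dimension a bounded number of such deletions suffices.

**Definition 11 (Punctured coalition).** Fix $\beta$. For $c\in M$, $r\ge0$ and $Z\subseteq M$, let
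$$P(c,r,Z):=\{i\in N: d(i,c)\le r\text{ and }d(i,x)>\beta r\text{ for all }x\in Z\}.$$

Default coalitions have $Z=\varnothing$. The exponential-time verifier of He et al. [2026, Section 3.4] uses these sets with $\beta=1$ and all nonempty $Z\subseteq X$. We need only small sets $Z$, because of the following standard fact.

**Lemma 12 (Enclosing balls).** Let $B(z,\rho)$ be the smallest ball containing a finite nonempty set $P$ in Euclidean space. There is a random point $p\in P$ with mean $z$ such that, for every point $x$,
$$\mathbb E\|p-x\|^2=\rho^2+\|z-x\|^2.$$

*Proof.* The center $z$ lies in the convex hull of the points of $P$ at distance exactly $\rho$ from it. Otherwise, a small move of $z$ towards that hull would give a smaller ball. Take a distribution on these points with mean $z$, and expand the square. ∎

**Lemma 13 (Few punctures suffice).** Consider a Euclidean instance, an integer $t\ge1$ and $\beta\ge\psi(\gamma)+3/t$. Let $X$ be a selection, $c\in M$, $S\subseteq N$ nonempty, and $r=r(c,S)$. There is a set $Z\subseteq X$ with $|Z|<t$ such that $P=P(c,r,Z)$ satisfies
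$$S\subseteq P\qquad\text{and}\qquad X\cap A_{\gamma r}(P)\subseteq A_{\beta r}(S).$$

*Proof.* If $r=0$, take $Z=\varnothing$. Otherwise, rescale so that $r=1$.

Start with $Z=\varnothing$ and $P_0=P(c,1,\varnothing)$. As long as some $x\in X\cap A_\gamma(P_j)$ lies outside $A_\beta(S)$, add it to $Z$ and let $P_{j+1}=P_j\setminus B(x,\beta)$. No member of $S$ is ever removed. It therefore suffices to show that there are fewer than $t$ steps.

Let $B(z_j,\rho_j)$ be the smallest ball containing $P_j$, so that $1\ge\rho_0\ge\rho_1\ge\cdots$. Define
$$g_j:=\sqrt{\beta^2-1}-\gamma-\rho_j.$$
The function $v\mapsto\sqrt{v^2-1}$ has slope at least $1$ and takes the value $1+\gamma$ at $\psi(\gamma)$. Hence $g_j\ge g_0\ge\beta-\psi(\gamma)\ge3/t$.

Consider a step that uses the center $x$. Every point of $P_{j+1}$ is within $\rho_j$ of $z_j$ and farther than $\beta$ from $x$. Applying Lemma 12 to $P_{j+1}$, once with the point $z_j$ and once with $x$, we obtain
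$$\|z_{j+1}-z_j\|^2\le\rho_j^2-\rho_{j+1}^2,\qquad \|z_{j+1}-x\|^2>\beta^2-\rho_{j+1}^2\ge\beta^2-1.$$
Since $x\in A_\gamma(P_j)$, we also have $\|z_j-x\|\le\rho_j+\gamma$. The triangle inequality now gives $\|z_{j+1}-z_j\|>g_j$. Consequently $g_j<1$, and
$$g_j^2<\rho_j^2-\rho_{j+1}^2\le2(\rho_j-\rho_{j+1})=2(g_{j+1}-g_j).$$
It follows that
$$\frac1{g_{j+1}}<\frac1{g_j+g_j^2/2}=\frac1{g_j}-\frac1{2+g_j}<\frac1{g_j}-\frac13.$$
The positive quantity $1/g_j$ starts at no more than $t/3$ and falls by more than $1/3$ in each step. So there are fewer than $t$ steps. ∎

### 5.2 The Audit

**Algorithm 1** (input: an instance, $X$ and $\ell$; parameters: $\gamma,\beta,t$).

1. For each $c\in M\setminus X$, each $Z\subseteq X$ with $|Z|<t$, and each $r\in\{d(i,c):i\in N\}$, let $P=P(c,r,Z)$. Reject if $|P|\ge\ell q$ and $|X\cap A_{\gamma r}(P)|<\ell$.
2. Accept if no choice leads to rejection.

To audit all levels together, reject instead when $|X\cap A_{\gamma r}(P)|<\lfloor|P|/q\rfloor$.

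**Theorem 14.** Let $t\ge1$ be an integer and let $\beta\ge\psi(\gamma)+3/t$. On Euclidean instances, Algorithm 1 is a $(\gamma,\beta)$-audit for fixed-$\ell$ mPJR+, and its all-level version is a $(\gamma,\beta)$-audit for mPJR+. Both run in time $O(mnk^t\log(nk))$. Moreover, every Euclidean instance has a $(\gamma,\beta)$-system of at most $2nm^t$ coalition tests.

*Proof.* Suppose that the algorithm rejects. Since $r(c,P)\le r$, the pair $(c,P)$ violates fixed-$\ell$ $\gamma$-mPJR+. Conversely, suppose that $(c,S)$ violates fixed-$\ell$ $\beta$-mPJR+, and let $r=r(c,S)$. Lemma 13 supplies a set $Z$ with $|P|\ge|S|\ge\ell q$ and
$$|X\cap A_{\gamma r}(P)|\le|X\cap A_{\beta r}(S)|<\ell.$$
So the algorithm rejects. The all-level version rejects exactly when Algorithm 1 rejects for some $\ell$.

For the running time, fix $c$ and $Z$. Let $h_i=\min_{x\in Z}d(i,x)/\beta$, with $h_i=\infty$ if $Z=\varnothing$. Agent $i$ belongs to $P(c,r,Z)$ exactly when $r\in[d(i,c),h_i)$. It belongs to this set and is within $\gamma r$ of $x\in X$ exactly when
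$$r\in\bigl[\max\{d(i,c),\,d(i,x)/\gamma\},\ h_i\bigr).$$
Sort the endpoints of these at most $n(k+1)$ nonempty intervals and sweep over $r$, processing equal endpoints together. Maintain $|P|$, a counter for each $x\in X$, and the number of positive counters. This takes time $O(nk\log(nk))$ for each of the at most $2mk^{t-1}$ pairs $(c,Z)$.

For the system, let $c$ range over $M$, let $r$ range over the distances from agents to $c$, and let $Z$ range over all subsets of $M$ of size less than $t$. Include the test (1) for $(c,P(c,r,Z))$ whenever this coalition has at least $q$ members. These are at most $2nm^t$ tests, and they do not depend on $X$. Every $\gamma$-mPJR+ selection passes them. By the first paragraph, a selection violating $\beta$-mPJR+ fails one of them. ∎

**Corollary 15.** Fix $1\le\gamma\le\beta$. All metric instances have $(\gamma,\beta)$-systems of size polynomial in $n+m$ if and only if $\beta\ge\gamma+2$. All Euclidean instances have such systems if and only if $\beta>\psi(\gamma)$.

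*Proof.* The upper bounds come from default coalitions and from Theorem 14. For the lower bounds, apply Theorem 9 with $D=k$. Then $m=2k+1$ and $n=k^2/2$, while $\binom k{k/2}\ge2^k/(k+1)$ inequalities are needed. ∎

The same instances, with $k=\Theta(1/\varepsilon)$, need $2^{\Omega(1/\varepsilon)}$ inequalities for $\beta=\psi(\gamma)+\varepsilon$. So the size of the system in Theorem 14 must grow exponentially with $t$.

### 5.3 Auditing mPJR

A violation of mPJR involves a set of candidates as well as a coalition. Here it helps to center default coalitions at averages of a few agents. Let
$$\varphi(\gamma):=\frac{1+\gamma+\sqrt{1+\gamma^2}}{\sqrt2},\qquad\text{so that }\varphi(1)=1+\sqrt2.$$

**Theorem 16.** For every fixed $\beta>\varphi(\gamma)$, mPJR has a polynomial-time $(\gamma,\beta)$-audit on Euclidean instances.

*Proof.* Choose an integer $t$ with $\varphi(\gamma)+2(1+\gamma)/\sqrt t\le\beta$. Consider every $\ell\in[k]$ and every average $z'$ of $t$ agents, with repetition allowed. Let $P$ consist of the $\lceil\ell q\rceil$ agents nearest to $z'$, and let $T'$ consist of the $\ell$ candidates nearest to $z'$, breaking ties arbitrarily. Reject if $|X\cap A_{\gamma r(T',P)}(P)|<\ell$ for some choice, and accept otherwise. There are at most $kn^t$ checks, and each rejection exhibits a violation of $\gamma$-mPJR.

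Suppose that $(\ell,T,S)$ violates $\beta$-mPJR. Let $r=r(T,S)$, and let $B(z,\rho)$ be the smallest ball containing $S$. By Lemma 12, every $c\in T$ satisfies $\rho^2+\|c-z\|^2\le r^2$. Thus $\rho\le r$ and $T\subseteq B(z,\tau)$, where $\tau:=\sqrt{r^2-\rho^2}$.

The average of $t$ independent samples from the distribution in Lemma 12 has expected squared distance $\rho^2/t$ from $z$. So some $z'$ considered by the algorithm is within $\eta:=r/\sqrt t$ of $z$. For this $z'$, the ball $B(z',\rho+\eta)$ contains $S$, and hence $P$. Likewise, $B(z',\tau+\eta)$ contains $T$, and hence $T'$. Therefore $r(T',P)\le\rho+\tau+2\eta$, and every $x\in A_{\gamma r(T',P)}(P)$ satisfies
$$\|x-z\|\le(1+\gamma)\rho+\gamma\tau+2(1+\gamma)\eta.$$
By Lemma 12, the distance from $x$ to some member of $S$ is at most
$$\sqrt{\rho^2+\|x-z\|^2}\ \le\ \left\|\begin{pmatrix}1&0\\1+\gamma&\gamma\end{pmatrix}\begin{pmatrix}\rho\\\tau\end{pmatrix}\right\|+2(1+\gamma)\eta.$$
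The singular values of this matrix have product $\gamma$ and sum of squares $2\gamma^2+2\gamma+2$. Their sum is thus $\sqrt2(1+\gamma)$ and their difference is $\sqrt{2+2\gamma^2}$, so the larger one is $\varphi(\gamma)$.

Since $\rho^2+\tau^2=r^2$, the distance is at most $\beta r$. Hence $A_{\gamma r(T',P)}(P)\subseteq A_{\beta r}(S)$, and the algorithm rejects. ∎

## 6 Discussion

**Where the two constants come from.** The bound $\gamma+2$ adds up a path with three legs: from a complaining agent to the candidate, from there to a member of the tested coalition, and from there to a center. In $\ell_1$, many directions can all be opposite to one another, and no short list of tests separates them. In Euclidean space, an angle at the candidate that is bounded away from a right angle on the obtuse side lets a puncture shrink the enclosing ball substantially. This can happen only a bounded number of times. What remains is a right triangle with legs $1$ and $1+\gamma$, and both of our Euclidean lower bounds are built on that configuration.

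**Limitations and future directions.** We have not determined the Euclidean threshold for mPJR. For $\gamma=1$, assuming SSEH and P $\ne$ NP, it lies between $\sqrt5\approx2.236$ and $1+\sqrt2\approx2.414$. Our lower bounds use growing dimension and candidate sets different from the agent set, so they do not cover fixed dimension or the case $M=N$. Theorem 9 concerns inequalities in the selection variables only, and it does not restrict formulations with auxiliary variables. Finally, we have not optimized the constant in $3/t$. It would be useful to know the exact guarantee of one or two punctures, since these cases are the most likely to be practical.

## Organization of the Appendix

Appendix A separates coinciding candidates. Appendix B proves the hardness result for arbitrary metrics. Appendix C extends the cut reduction to weighted graphs.

## A Proof of Lemma 4

Let $p=1$ in $\ell_1$ and $p=2$ in Euclidean space. The move replaces each agent–candidate distance $v$ by $h(v)=(v^p+\eta^p)^{1/p}$. Since $h$ is increasing, each radius $r=r(T,S)$ becomes $h(r)$. If $d(i,x)\le\gamma r$, then $h(d(i,x))\le h(\gamma r)\le\gamma h(r)$, because $\gamma\ge1$. Every center that counted towards a requirement therefore still counts.

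A violation is witnessed by finitely many strict inequalities $d(i,x)>\beta r$. These persist for small $\eta$, since $h(v)\to v$ as $\eta\to0$. There are finitely many selections and coalitions, so one $\eta$ works for all of them. ∎

## B Proof of Proposition 5

He et al. [2026, Appendix C] show that the following problem is coNP-complete. The input is an approval election with voters $N$ and candidates $M$, a committee $X$ of size $k$, and a level $\ell\in[k]$. The question is whether every group of at least $\ell q$ voters who all approve some $c\notin X$ approves, between them, at least $\ell$ members of $X$.

Form the complete bipartite graph on $N$ and $M$. For $c\notin X$, give the edge $ic$ length $1$ if $i$ approves $c$, and length $3$ otherwise. For $x\in X$, give the edge $ix$ length $\gamma$ if $i$ approves $x$, and length $\gamma+2$ otherwise. Let $d$ be the shortest-path metric.

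An indirect path from an agent to a candidate has at least three edges, each of length at least $1$. If it ends in $X$, its last edge has length at least $\gamma$. So all agent–candidate distances equal the edge lengths.

Suppose that the approval condition holds, and consider $c\notin X$ and $S$ with $|S|\ge\ell q$. If $r(c,S)=1$, then all of $S$ approves $c$, and so $|X\cap A_\gamma(S)|\ge\ell$. If $r(c,S)=3$, then all $k$ centers count, since $3\gamma\ge\gamma+2$. Thus fixed-$\ell$ $\gamma$-mPJR+ holds.

Suppose instead that $(c,S)$ violates the approval condition. Then $r(c,S)=1$. As $\beta<\gamma+2$, every center in $X\cap A_\beta(S)$ is approved by a member of $S$, so there are fewer than $\ell$ of them. Thus fixed-$\ell$ $\beta$-mPJR+ fails. ∎

## C Weighted Cuts

Suppose that Gap-Cut$_C$ can be solved in polynomial time. Let $G=(V,E)$ have nonnegative rational capacities, and let $\operatorname{cut}_a(G)$ now denote the minimum capacity of a cut with $a$ vertices on one side. Given a threshold $K>0$, replace each edge of capacity $\kappa$ by
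$$\min\{\lfloor\kappa|E|/K\rfloor,\ C|E|+1\}$$
parallel edges, and set $b=|E|$.

A cut of capacity at most $K$ becomes a cut with at most $b$ edges. A cut of capacity greater than $(C+1)K$ becomes a cut with more than $Cb$ edges: either it contains a truncated edge, or rounding loses at most $|E|$ edges from a total exceeding $(C+1)|E|$. We can therefore distinguish $\operatorname{cut}_a(G)\le K$ from $\operatorname{cut}_a(G)>(C+1)K$.

A threshold below $1/(C+1)$ times the least positive capacity detects whether $\operatorname{cut}_a(G)=0$. Otherwise, trying polynomially many powers of two for $K$ estimates $\operatorname{cut}_a(G)$ within a factor $2(C+1)$. The value of Uniform Sparsest Cut is
$$\min_{1\le a<|V|}\frac{\operatorname{cut}_a(G)}{a(|V|-a)},$$
so it can be estimated within the same factor. Together with Theorem 6, this proves the first sentence of Remark 1. It also shows that Corollary 8 is unchanged if SSEH is stated for weighted regular graphs. ∎
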